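# Necessary and sufficient conditions for the boundedness of the Du Bois-Reymond subdifferential

Claude

*Autonomous unpublished manuscript*

**MSC:** 49J45, 49J52, 49N60

**Keywords:** Subdifferential; Radial convexity; Extended valued Lagrangian; Uniform boundedness; Lavrentiev phenomenon; State constraints

**Abstract.** The Du Bois-Reymond type subdifferential of a radially convex Lagrangian $\Lambda(s,y,v)$ measures the cost of a change of speed. Bettiol, De Marco and Mariconda bounded it from above at large speeds, and from below well inside the effective domain, assuming that the domain is star-shaped and that $\Lambda$ is bounded on suitable sets. We replace these hypotheses by one-sided bounds on $\Lambda(s,y,\tau v)-\tau\Lambda(s,y,v)$, which are necessary and sufficient under a mild radial semicontinuity. We then study nonnegative autonomous Borel Lagrangians whose arcs can be run backwards at a comparable cost. For these, a local weighted form of the upper bound holds almost everywhere along arcs if and only if every arc of finite energy has a Lipschitz reparametrization of finite energy. The lower bound has a parallel characterization. Finally, in dimension $n\ge2$, for nonnegative, autonomous, real valued, lower semicontinuous Lagrangians with locally bounded cost per unit length, the upper bound itself is equivalent to the absence of the Lavrentiev phenomenon under every compact state constraint.

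## 1. Introduction

Let $\Lambda:[a,b]\times\mathbb R^n\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a Lagrangian, and let
$$F(y)=\int_a^b\Lambda(s,y(s),y'(s))\,ds$$
be the energy of an absolutely continuous arc. For smooth $\Lambda$, the Du Bois-Reymond (DBR) equation describes how
$$P(s,y,v)=\Lambda(s,y,v)-v\cdot\nabla_v\Lambda(s,y,v)$$
evolves along a minimizer. This quantity is the derivative of $\mu\mapsto\mu\Lambda(s,y,v/\mu)$ at $\mu=1$. If $\Lambda$ is only convex along the rays of the velocity space, the derivative becomes a convex subdifferential, the *DBR type subdifferential* (see [1,2]).

Bounds on this subdifferential are also used to exclude the *Lavrentiev phenomenon*, in which the infimum of $F$ over admissible Lipschitz arcs exceeds the infimum over all admissible arcs. One slows an arc down where it is fast and recovers the lost time elsewhere. An upper bound on $P$ controls the first operation and a lower bound controls the second. The method appears in Cellina, Ferriero and Marchini [3], and Mariconda [4] developed it for extended valued Lagrangians with constraints. For autonomous Lagrangians, local boundedness conditions exclude the phenomenon even without convexity (Alberti and Serra Cassano [5], Mariconda [6]). For $n=1$, Cerf and Mariconda [7] need to control $\Lambda$ only along two graphs. All these conditions are sufficient ones.

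Bounds on $P$ were assumed in [8], obtained from regularity in [9], and obtained from local boundedness of $\Lambda$ in [10,11]. The most general statement known to us is Theorem 4.3 of Bettiol, De Marco and Mariconda [2], recalled in Remark 4.3. It requires a product domain with star-shaped sections. For the upper estimate, $\Lambda$ must be bounded below, and bounded on a set of velocities enclosing the origin. For the lower estimate, $\Lambda$ must be bounded on sets that are well inside the domain for one of a family of metrics.

Our aim is to determine exactly when such estimates hold. We prove the following for radially convex Lagrangians with the semicontinuity in (RC) below.

1. Each of the two estimates is equivalent to a one-sided bound on $\Lambda(s,y,\tau v)-\tau\Lambda(s,y,v)$ (Theorem 4.2). This contains [2, Theorem 4.3], needs no boundedness of $\Lambda$ and no product or star-shaped domain, and has optimal constants. For $\Lambda\ge0$ it also characterizes the weaker estimate
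$$P\le C\,(1+\Lambda/|v|)\qquad\text{for large }|v|.\tag{1.1}$$

2. Let $\Lambda\ge0$ be autonomous and Borel, and satisfy the reversibility condition (R), for instance by being even in $v$. Then (1.1) holds locally for a metric built from $\Lambda$, almost everywhere along arcs, exactly when every arc of finite energy has a Lipschitz reparametrization of finite energy. A weighted lower estimate is characterized in the same way by the possibility of speeding arcs up (Theorem 4.5).

3. Let $n\ge2$ and let $\Lambda\ge0$ be autonomous, real valued and lower semicontinuous, with locally bounded cost per unit length. Then $P$ is bounded above at large speeds over compact sets *if and only if* no compact state constraint produces the Lavrentiev phenomenon. Theorem 5.3 proves this in a form that also covers some singular Lagrangians.

Section 2 collects the assumptions. Section 3 introduces the metric and proves a uniform boundedness principle for arcs. The estimates are characterized in Section 4, and Section 5 relates them to the Lavrentiev phenomenon.

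## 2. Notation and assumptions

### 2.1. Notation

- $|\cdot|$ is the Euclidean norm or the Lebesgue measure, $S^{n-1}$ is the unit sphere, and $t^+=\max\{t,0\}$.
- $\operatorname{Dom}(\Lambda)=\{\Lambda<+\infty\}$.
- A set $\Sigma\subseteq[a,b]\times\mathbb R^n\times\mathbb R^n$ is *conic* if $(s,y,v)\in\Sigma$ implies $(s,y,\tau v)\in\Sigma$ for all $\tau>0$.
- An *arc* is an absolutely continuous map from a compact interval into $\mathbb R^n$. We use Borel representatives of derivatives.

### 2.2. Basic assumptions

**Radial Convexity Assumption (RC).** For every $(s,y,v)$, the map $0<\tau\mapsto\Lambda(s,y,\tau v)$ is convex, and
$$\Lambda(s,y,v)\le\liminf_{\tau\downarrow1}\Lambda(s,y,\tau v).\tag{2.1}$$

**Remark 2.1.** Inequality (2.1) holds if $\Lambda(s,y,\cdot)$ is lower semicontinuous. It also follows from radial convexity when, as in [2], the domain is stable under $v\mapsto\tau v$ for $0<\tau\le1$. Indeed, if the right-hand side is finite, then $1$ is interior to the domain of the convex function $\tau\mapsto\Lambda(s,y,\tau v)$.

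The next conditions are assumed only where stated.

**(A)** $\Lambda=\Lambda(y,v)$ is autonomous and Borel, with values in $[0,+\infty]$. In this case we put
$$N(y,v)=1+|v|+\Lambda(y,v).$$

**(R)** For every compact $K\subset\mathbb R^n$ there is $\kappa\ge1$ such that, for all $y\in K$ and $v\in\mathbb R^n$, some $\mu>0$ satisfies $\mu N(y,-v/\mu)\le\kappa N(y,v)$.

**(O)** For every $(y,v)\in\operatorname{Dom}(\Lambda)$ there is $\tau>1$ with $(y,\tau v)\in\operatorname{Dom}(\Lambda)$.

Condition (R) holds if $\Lambda$ is even in $v$, and (O) holds if $\Lambda$ is real valued.

### 2.3. The DBR type subdifferential

Assume (RC), and let $(s,y,v)\in\operatorname{Dom}(\Lambda)$. The function $\Phi(\mu)=\mu\Lambda(s,y,v/\mu)$ is convex on $]0,+\infty[$. Its subgradients at $1$ are the *DBR type subgradients* of $\Lambda$ at $(s,y,v)$.

**Definition 2.2** (*Homogeneity defect*). For $\tau>0$ we set
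$$H_\tau(s,y,v)=\Lambda(s,y,\tau v)-\tau\Lambda(s,y,v).$$

The defect is convex in $\tau$ and vanishes at $\tau=1$. For $\mu=1/\tau$, the quotient $(\Phi(\mu)-\Phi(1))/(\mu-1)$ equals $H_\tau/(1-\tau)$. The right and left derivatives of $\Phi$ at $1$ are therefore
$$\overline P=\inf_{0<\tau<1}\frac{H_\tau}{1-\tau},\qquad \underline P=\sup_{\tau>1}\frac{H_\tau}{1-\tau}.\tag{2.2}$$
We have $\underline P\le\overline P$, and the DBR type subdifferential is $[\underline P,\overline P]\cap\mathbb R$. Both functions are monotone limits as $\tau\to1$, so they are Borel if $\Lambda$ is.

To treat plain and weighted estimates together, we use a parameter $\theta$: **either $\theta=0$, or $\theta=1$ and $\Lambda\ge0$.** On the domain, for $v\ne0$, let
$$W_\theta(s,y,v)=1+\theta\,\Lambda(s,y,v)/|v|.$$

**Lemma 2.3** (*Estimates along a ray*). *Assume (RC). Let $(s,y,v)\in\operatorname{Dom}(\Lambda)$ and $C\ge0$.*

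1. *Let $0<r<|v|$. If $\overline P\le CW_\theta$ at every $(s,y,\tau v)\in\operatorname{Dom}(\Lambda)$ with $r/|v|\le\tau\le1$, then*
$$H_{r/|v|}(s,y,v)\le Ce^{\theta C/r}\,W_\theta(s,y,v).$$
2. *Let $1<\tau\le2$ and $C(\tau-1)\le1/2$. If $(s,y,\tau v)\in\operatorname{Dom}(\Lambda)$ and $\underline P\ge-C(1+\theta\Lambda)$ at that point, then*
$$H_\tau(s,y,v)\le2\big(1+\theta\Lambda(s,y,v)\big).$$

**Proof.** 1. Put $u=v/|v|$, $t_0=1/|v|$, $t_1=1/r$ and $g(t)=t\Lambda(s,y,u/t)$. The function $g$ is convex and, by (2.1), lower semicontinuous from the left. If $g(t)<+\infty$, then at $(s,y,u/t)$ we have $\overline P=g'_+(t)$ and $W_\theta=1+\theta g(t)$. Thus $g'_+\le C(1+\theta g)$ at each point of $[t_0,t_1]$ where $g$ is finite. In particular $g$ is finite immediately to the right of each such point.

Let $T=\sup\{t\in[t_0,t_1]:g(t)<+\infty\}>t_0$. By convexity, $g$ is locally Lipschitz on $]t_0,T[$ and $\limsup_{t\downarrow t_0}g(t)\le g(t_0)$. Gronwall's inequality and $e^x-1\le xe^x$ give
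$$g(t)-g(t_0)\le Ct_1e^{\theta Ct_1}\big(1+\theta g(t_0)\big)$$
for $t_0<t<T$. By semicontinuity this also holds at $T$. Hence $g(T)<+\infty$, which forces $T=t_1$. The claim follows because $H_{r/|v|}(s,y,v)=r(g(t_1)-g(t_0))$.

2. We omit $(s,y)$. Since $H_{1/\tau}(\tau v)=-H_\tau(v)/\tau$, formula (2.2) gives $\underline P(\tau v)\le\overline P(\tau v)\le-H_\tau(v)/(\tau-1)$. Hence
$$H_\tau(v)\le\tfrac12\big(1+\theta\Lambda(\tau v)\big)=\tfrac12\big(1+\theta H_\tau(v)+\theta\tau\Lambda(v)\big).$$
As $H_\tau(v)$ is finite, the claim follows. □

## 3. The topology induced by an autonomous Lagrangian

In this section we assume (A), and arcs may be defined on any compact interval. The *action* of an arc is $\mathcal A(y)=\int N(y,y')\,ds$. It is the sum of the duration, the length and the energy, so it is finite exactly when $F(y)$ is.

We use the measurable projection and selection theorems [12, Chapter III] in this form. If $G\subseteq[a,b]\times\,]0,+\infty[$ is Borel, then its projection on $[a,b]$ is Lebesgue measurable, and there is a Lebesgue measurable function on that projection whose graph lies in $G$.

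### 3.1. Reparametrizations

Let $y$ be an arc on $[a,b]$, let $\mu:[a,b]\to\,]0,+\infty[$ be integrable, and set $\varphi(s)=a+\int_a^s\mu$. The inverse of $\varphi$ is absolutely continuous. The *reparametrization* $y_\mu=y\circ\varphi^{-1}$ is an arc, $y_\mu'\circ\varphi=y'/\mu$ a.e., and for Borel $f\ge0$,
$$\int_a^{\varphi(b)} f(y_\mu,y_\mu')\,dt=\int_a^b f(y,y'/\mu)\,\mu\,ds.$$
In particular $F(y_\mu)=\int_a^b\Phi_s(\mu(s))\,ds$, where $\Phi_s(\mu)=\mu\Lambda(y(s),y'(s)/\mu)$.

For an integer $k\ge1$, let $\mu_k=\max\{1,|y'|/k\}$ and $y^k=y_{\mu_k}$. The arc $y^k$ is $k$-Lipschitz. On $\operatorname{Dom}(\Lambda)$ define $q_k(y,v)=0$ if $|v|\le k$, and otherwise
$$q_k(y,v)=\big(\Phi(|v|/k)-\Phi(1)\big)^+=\frac{|v|}{k}\,H_{k/|v|}(y,v)^+ .$$

**Lemma 3.1.** *Assume (A) and (RC). The sequence $(q_k)$ is nonincreasing. Moreover:*

1. *For an arc $y$ of finite energy, the following are equivalent: $q_k(y,y')$ is integrable; $F(y^k)<+\infty$; $y$ has a $k$-Lipschitz reparametrization of finite energy.*
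2. *Let $(y,v)\in\operatorname{Dom}(\Lambda)$ and $C\ge0$. If $\overline P\le CW_1$ at all $(y,\tau v)\in\operatorname{Dom}(\Lambda)$ with $\tau|v|\ge k$, then $q_k(y,v)\le Ce^CN(y,v)$.*

**Proof.** The function $(\Phi-\Phi(1))^+$ is convex, nonnegative and zero at $1$. It is therefore nondecreasing on $[1,+\infty[$, which gives the monotonicity in $k$.

In Claim 1, the first property implies the second because $\Phi_s(\mu_k)\le\Phi_s(1)+q_k(y,y')$, and the second clearly implies the third. If $y_\mu$ is $k$-Lipschitz, then $\mu\ge|y'|/k$ a.e., so $q_k(y,y')\le\Phi_s(\mu)$ a.e. Thus the third implies the first. Claim 2 follows from Lemma 2.3(1) with $r=k$. □

### 3.2. The action metric

**Definition 3.2** (*The metric $d_\Lambda$*). Set $d_\Lambda(x,x)=0$. For $x\ne x'$, let $d_\Lambda(x,x')\in[0,+\infty]$ be the infimum of the actions of the closed arcs passing through $x$ and $x'$.

This is a symmetrized relative of the Jacobi distance and of Mañé's potential [13]. A closed arc can be restarted at any of its points without changing its action, so the triangle inequality follows by concatenation. Also $d_\Lambda(x,x')\ge|x-x'|$. Hence $d_\Lambda$ is a metric, possibly with infinite values.

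**Lemma 3.3.** *Assume (A) and (R). An arc $y$ of finite energy in a compact set $K$ can be run backwards with action at most $\kappa\mathcal A(y)$. Every arc of finite energy is continuous for $d_\Lambda$.*

**Proof.** Select a measurable $\mu>0$ with $\mu N(y,-y'/\mu)\le\kappa N(y,y')$. It is integrable because $N\ge1$, and the time reversal of $y_\mu$ is the required arc. Applying this to subarcs gives $d_\Lambda(y(s),y(s'))\le(1+\kappa)\int_s^{s'}N(y,y')$ for $s<s'$. □

**Definition 3.4** (*Quasi everywhere*). Let $U\subseteq\mathbb R^n$ be $d_\Lambda$-open. A property of the points of $\operatorname{Dom}(\Lambda)$ holds *quasi everywhere (q.e.) over $U$* if, for every arc $y$ of finite energy, it holds at $(y(s),y'(s))$ for a.e. $s\in y^{-1}(U)$.

Exceptional sets can be avoided by whole rays at once.

**Lemma 3.5.** *Assume (A) and (R). Let $U$ be $d_\Lambda$-open and let $Z\subseteq\operatorname{Dom}(\Lambda)$ be Borel. If $(y,v)\notin Z$ q.e. over $U$, then the property "$(y,\tau v)\notin Z$ for all $\tau>0$" holds q.e. over $U$.*

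**Proof.** Let $y$ have finite energy. By Lemma 3.3, $y^{-1}(U)$ is relatively open, so
$$G=\{(s,\mu):y(s)\in U,\ (y(s),y'(s)/\mu)\in Z\}$$
is Borel. Suppose that its projection has positive measure, and take a measurable selection $\mu$. Since $Z\subseteq\operatorname{Dom}(\Lambda)$, the function $\mu N(y,y'/\mu)$ is bounded on some subset $T$ of positive measure. Redefine $\mu=1$ outside $T$. Then $\mu$ is integrable and $y_\mu$ has finite energy. Moreover $y_\mu\in U$ and $(y_\mu,y_\mu')\in Z$ a.e. on $\varphi(T)$, a set of measure $\int_T\mu>0$. This is a contradiction. □

### 3.3. A uniform boundedness principle

The next proof is a gliding hump argument. It is in the spirit of the necessity of growth conditions for superposition operators, due to Krasnosel'skii [14] in Lebesgue spaces and to Marcus and Mizel [15] in Sobolev spaces. Here the humps must be joined into one arc of finite energy, which is the purpose of $d_\Lambda$.

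**Proposition 3.6.** *Assume (A) and (R). Let $f_1\ge f_2\ge\cdots$ be Borel functions from $\operatorname{Dom}(\Lambda)$ to $[0,+\infty]$. The following are equivalent.*

- (a) *For every $x\in\mathbb R^n$ there are a $d_\Lambda$-open set $U\ni x$, an index $k$ and $C>0$ such that $f_k\le CN$ q.e. over $U$.*
- (b) *For every arc $y$ of finite energy there is $k$ such that $f_k(y,y')$ is integrable.*

**Proof.** Assume (a). By Lemma 3.3 the image of $y$ is $d_\Lambda$-compact, so finitely many of the sets $U$ cover it. The largest of the corresponding indices and constants give (b).

Suppose that (a) fails at $x$. Let $\kappa$ correspond in (R) to the closed Euclidean unit ball about $x$. For every $j\ge1$ there are an arc $z_j$ of finite energy and a set of times of positive measure on which
$$d_\Lambda(x,z_j)<2^{-j},\qquad f_j(z_j,z_j')>4^jN(z_j,z_j').$$
Apply Lebesgue's differentiation theorem to $N$ and to $\min\{f_j,4^{j+1}N\}$ along $z_j$. We obtain a time $s_j$ in that set and an interval $I_j=[s_j,s_j+h_j]$ with
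$$0<\alpha_j:=\int_{I_j}N(z_j,z_j')\le2^{-j},\qquad\int_{I_j}f_j(z_j,z_j')\ge4^j\alpha_j.$$

The piece $z_j|_{I_j}$ lies in the unit ball about $x$. Run it forwards, then backwards as in Lemma 3.3, and perform this round trip $n_j=\lfloor2^{-j}/\alpha_j\rfloor$ times. Note that $2^{-j-1}\le n_j\alpha_j\le2^{-j}$. If $z_j(s_j)\ne x$, insert the result into a closed arc through $x$ and $z_j(s_j)$ of action less than $2^{-j}$. In either case we get a closed arc $c_j$ based at $x$ with
$$\mathcal A(c_j)\le(2+\kappa)2^{-j},\qquad\int f_j(c_j,c_j')\ge2^{j-1}.$$

The durations, lengths and energies of the $c_j$ are summable. Their concatenation, extended by $x$ at the final time, is therefore an arc $y$ of finite energy. For every $k$ and every $j\ge k$ we have $\int f_k(y,y')\ge2^{j-1}$. Thus (b) fails. □

## 4. Boundedness properties of the DBR type subgradient

### 4.1. Pointwise conditions

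Fix a conic set $\Sigma$ and put
$$\Sigma_r=\{(s,y,v)\in\Sigma\cap\operatorname{Dom}(\Lambda):|v|\ge r\}.$$
The following notion retains what we need from the distances used in [2].

**Definition 4.1** (*Margin*). A function $\delta:\Sigma\to[0,+\infty[$ is a *margin* if, for some $\lambda>0$, it vanishes outside $\operatorname{Dom}(\Lambda)\cap\{|v|\le\lambda\}$, and
$$\delta(s,y,\tau v)\ge\delta(s,y,v)-(\tau-1)|v|\qquad\text{for all }\tau\ge1.$$
For $\rho>0$ we write $E_\rho=\{\delta\ge\rho\}$. Then
$$(s,y,v)\in E_\rho,\quad1\le\tau\le1+\frac\rho{2\lambda}\quad\Longrightarrow\quad(s,y,\tau v)\in E_{\rho/2}.\tag{4.1}$$

**Theorem 4.2** (*Characterization of the bounds*). *Assume (RC) at the points of $\Sigma$. Let $\theta=0$, or let $\theta=1$ and $\Lambda\ge0$.*

**(i)** *For $r_0\ge0$, the following are equivalent.*

- (a) *For every $r>r_0$, $\ \sup_{\Sigma_r}\overline P/W_\theta<+\infty$.*
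- (b) *For every $r>r_0$, $\ \sup_{\Sigma_r}H_{r/|v|}/W_\theta<+\infty$.*
- (c) *For every $r>r_0$ there is $M\ge0$ such that $\inf_{0<\tau\le r/|v|}H_\tau\le MW_\theta$ on $\Sigma_r$.*

*With $r$ and $M$ as in (c),*
$$\overline P\le\frac{R}{R-r}\,MW_\theta\quad\text{on }\Sigma_R,\qquad R>r.\tag{4.2}$$

**(ii)** *For a margin $\delta$, the following are equivalent.*

- (a) *For every $\rho>0$, $\ \inf_{E_\rho}\underline P/(1+\theta\Lambda)>-\infty$.*
- (b) *For every $\rho>0$ there are $\tau>1$ and $M\ge0$ such that $H_\tau\le M(1+\theta\Lambda)$ on $E_\rho$.*

*With $\tau$ and $M$ as in (b),*
$$\underline P\ge-\frac{M}{\tau-1}\,(1+\theta\Lambda)\quad\text{on }E_\rho.\tag{4.3}$$

The sufficiency parts use the same chord inequality as [2, Theorem 4.3]. The necessity parts rest on Lemma 2.3.

**Proof.** (i) Lemma 2.3(1), together with $H_1=0$, shows that (a) implies (b). Clearly (b) implies (c). Assume (c), and take a point of $\Sigma_R$ and $\varepsilon>0$. There is $\tau\le r/R$ with $H_\tau\le(M+\varepsilon)W_\theta$. By (2.2), $\overline P\le(M+\varepsilon)W_\theta/(1-r/R)$. This proves (4.2). Given $R>r_0$, we may choose $r\in\,]r_0,R[$, so (a) follows.

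(ii) Condition (b) and (2.2) give (4.3), hence (a). Conversely, suppose that $\underline P\ge-C(1+\theta\Lambda)$ on $E_{\rho/2}$, with $C>0$. Let $\tau=1+\min\{1,\frac1{2C},\frac\rho{2\lambda}\}$. By (4.1) and Lemma 2.3(2), condition (b) holds with $M=2$. □

**Remark 4.3** (*Comparison with* [2, Theorem 4.3]). In that theorem $\Sigma=[a,b]\times\mathcal K\times\mathcal V$, with $\mathcal K$ bounded and $\mathcal V$ a cone, and $\operatorname{Dom}(\Lambda)=[a,b]\times D$ has star-shaped sections. Thus (2.1) holds by Remark 2.1. Its two claims follow from the case $\theta=0$.

1. Its first claim assumes that $\Lambda\ge-\beta$ for some $\beta\ge0$, and that $\Lambda\le M_0$ at the points of $\Sigma\cap\operatorname{Dom}(\Lambda)$ with $v\in A$. Here $A$ is bounded and meets every open half-line from the origin. The conclusion is an upper bound on $\Sigma_r$ for $r>r_0=\sup\{|v|:v\in A\cap\mathcal V\}$. Choosing $\tau$ with $\tau v\in A$ gives $H_\tau\le M_0+\beta$ on $\Sigma_r$, which is (i)(c).

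2. Its second claim involves a metric $\operatorname{dist}_{\mathcal W}$ that is Euclidean along rays. It assumes that $\Lambda$ is bounded on the sets $E_\rho$ of
$$\delta=\min\{\operatorname{dist}_{\mathcal W}((y,v),D^c),\ (\lambda-|v|)^+\},$$
among other sets, and it gives a lower bound on each $E_\rho$. By the triangle inequality $\delta$ is a margin, and (4.1) gives (ii)(b).

**Example 4.4.**

1. The defect, like the subdifferential, is unchanged when a real valued function that is positively $1$-homogeneous in $v$ is added to $\Lambda$. Let $\Lambda=|v|^2+c(y)|v|$, where $c\ge0$ is finite and unbounded on $\mathcal K$. Theorem 4.2 gives both estimates. The hypotheses of both claims of [2, Theorem 4.3] fail, for every enclosing set and every admissible metric.

2. Let $\Lambda=|y|^{-1/2}\sqrt{1+|v|^2}$, with $\Lambda(0,\cdot)=+\infty$. For $n=1$ this is the brachistochrone Lagrangian. Here $P=\Lambda/(1+|v|^2)$ is unbounded near $y=0$ at every speed, but (i) holds with $\theta=1$.

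3. The constants in (4.2) and (4.3) are optimal, already for $\theta=0$. For $\Lambda=(1-|v|/R)^+$, condition (i)(c) holds with $M=1-r/R$, and $\overline P=1$ at $|v|=R$. For $\Lambda=(|v|-1)^+$, $\delta=(2-|v|)^+$ and $\rho=1$, condition (ii)(b) holds with $M=\tau-1$, and $\underline P=-1$ at $|v|=1$.

### 4.2. Variational conditions

The weighted estimates also follow from the finiteness of certain integrals along single arcs, with no uniformity assumed.

**Theorem 4.5** (*Variational characterization of the bounds*). *Assume (A), (RC) and (R).*

**(i)** *The following are equivalent.*

- (a) *For every $x\in\mathbb R^n$ there are a $d_\Lambda$-open set $U\ni x$ and $r,C>0$ such that, q.e. over $U$,*
$$|v|\ge r\ \Longrightarrow\ \overline P(y,v)\le C\Big(1+\frac{\Lambda(y,v)}{|v|}\Big).\tag{4.4}$$
- (b) *Every arc of finite energy has a Lipschitz reparametrization of finite energy.*

*If $\Lambda$ is continuous as a map into $[0,+\infty]$, then "q.e. over $U$" may be replaced in (a) by "at every $(y,v)\in\operatorname{Dom}(\Lambda)$ with $y\in U$".*

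**(ii)** *For a Borel margin $\delta(y,v)$ on $\mathbb R^n\times\mathbb R^n$, the following are equivalent.*

- (a) *For every $\rho>0$ and $x\in\mathbb R^n$ there are a $d_\Lambda$-open set $U\ni x$ and $C>0$ such that, q.e. over $U$,*
$$(y,v)\in E_\rho\ \Longrightarrow\ \underline P(y,v)\ge-C\big(1+\Lambda(y,v)\big).$$
- (b) *For every $\rho>0$ and every arc $y$ of finite energy there is $\tau>1$ such that $\Lambda(y,\tau y')$ is integrable on $\{s:(y(s),y'(s))\in E_\rho\}$.*

**Proof.** (i) By Lemma 3.1(1) and Proposition 3.6, condition (b) is equivalent to the following: every $x$ has a $d_\Lambda$-open neighbourhood $U$ such that, for some $k$ and $C$,
$$q_k\le CN\quad\text{q.e. over }U.\tag{4.5}$$
At a point where $q_k\le CN$ and $|v|\ge2k$, formula (2.2) with $\tau=k/|v|$ gives
$$\overline P\le2H_\tau^+=\frac{2k}{|v|}\,q_k\le4kC\,W_1.\tag{4.6}$$
So (4.5) implies (a). Conversely, assume (a), and apply Lemma 3.5 to
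$$Z=\{(y,v)\in\operatorname{Dom}(\Lambda):|v|\ge r,\ \overline P>CW_1\}.$$
Quasi everywhere over $U$, the implication (4.4) then holds at every point of the domain on the ray through $(y,v)$. Lemma 3.1(2) gives (4.5) for $k\ge r$, with constant $Ce^C$.

Now let $\Lambda$ be continuous. Then $q_k/N$ is continuous, with values in $[0,+\infty]$, on the open set $\operatorname{Dom}(\Lambda)\cap\{|v|>k\}$. Suppose that (4.5) holds but $q_k>CN$ at some $(x',v)$ with $x'\in U$. On a short interval the arc $s\mapsto x'+sv$ has finite energy and satisfies $q_k>CN$. It also stays in $U$, by Lemma 3.3. This contradicts (4.5). Hence (4.6) holds at every point of the domain with $y\in U$ and $|v|\ge2k$.

(ii) Fix $\rho>0$. Let $f_k=H_{1+1/k}^+$ on $E_\rho$, and $f_k=0$ elsewhere. Since $H_\tau^+$ is nondecreasing for $\tau\ge1$, the sequence $(f_k)$ is nonincreasing. For the same reason, (b) for this $\rho$ is equivalent to condition (b) of Proposition 3.6, and hence to local bounds $f_k\le CN$ holding q.e.

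Where such a bound holds on $E_\rho$, formula (2.2) gives
$$\underline P\ge-kf_k\ge-kC(1+\lambda)(1+\Lambda).$$
Thus (b) implies (a). Conversely, take $U$ and $C$ from (a) for $\rho/2$. Apply Lemma 3.5 to the set of points of $E_{\rho/2}$ where $\underline P<-C(1+\Lambda)$. For $k\ge\max\{1,2C,2\lambda/\rho\}$, (4.1) and Lemma 2.3(2) then give $f_k\le2N$ q.e. over $U$. This proves (b). □

**Remark 4.6.** Condition (R) cannot be omitted. Let $n=1$, and let $\Lambda=v^2+1/|y|$ for $y\ne0$ and $v\ge0$, with $\Lambda=+\infty$ otherwise. Arcs of finite energy are nondecreasing, so points are $d_\Lambda$-open. Since $y'=0$ a.e. on each level set of $y$, condition (i)(a) holds vacuously. The arc $s^{2/3}$ has finite energy on $[0,1]$, whereas no Lipschitz arc starting at $0$ does.

## 5. Occurrence and non-occurrence of the Lavrentiev phenomenon

### 5.1. The case of Borel Lagrangians

The changes of time in the next proof follow [2,3,4]; see also the exposition in [16]. No boundedness of $\Lambda$ is needed here, even to preserve the second endpoint.

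**Proposition 5.1** (*Approximation with a rate*). *Assume (A) and (RC). Let $y:[a,b]\to\mathbb R^n$ have finite energy and a Lipschitz reparametrization of finite energy. Then, for large $k$, there are $k$-Lipschitz arcs $y_k:[a,b]\to y([a,b])$ with $y_k(a)=y(a)$ such that*
$$y_k\to y\ \text{ in }W^{1,1},\qquad F(y_k)\to F(y),\qquad F(y_k)\le F(y)+o(1/k).\tag{5.1}$$
*If (O) holds, the $y_k$ can be chosen to be reparametrizations of $y$, so that also $y_k(b)=y(b)$.*

**Proof.** By Lemma 3.1, $F(y^{k_0})<+\infty$ for some $k_0$. Let $k>k_0$ and $S_k=\{|y'|>k\}$. On $S_k$ we have $\mu_k=(1-t)+t\mu_{k_0}$, where
$$t=\frac{k_0}{k}\cdot\frac{|y'|-k}{|y'|-k_0}\le\frac{k_0}k.$$
Since $\Phi_s$ is convex and nonnegative, and $|S_k|\to0$,
$$F(y^k)\le F(y)+\frac{k_0}k\int_{S_k}\Phi_s(\mu_{k_0})\,ds=F(y)+o(1/k).$$
The arc $y^k$ is defined on $[a,b+\varepsilon_k]$, where $\varepsilon_k=\int_{S_k}(|y'|/k-1)=o(1/k)$. For the first assertion, put $\nu_k=\mu_k$ and let $y_k$ be the restriction of $y_{\nu_k}$ to $[a,b]$.

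If (O) holds, then by convexity, for a.e. $s$, some integer $j$ makes $\Lambda(y(s),(1+1/j)y'(s))$ finite. Hence there are $\tau>1$, $M>0$ and a set $T$ of positive measure on which $|y'|\le M$ and $\Lambda(y,\tau y')\le M$. Put $\eta_k=\varepsilon_k/|T|$, and take $k\ge\tau M$ so large that $\eta_k\le1-1/\tau$. Define $\nu_k=1-\eta_k$ on $T$ and $\nu_k=\mu_k$ elsewhere. Since $T\cap S_k=\emptyset$, we have $\int_a^b\nu_k=b-a$. So $y_k=y_{\nu_k}$ is a $k$-Lipschitz arc on $[a,b]$. On $T$, convexity between $1/\tau$ and $1$ gives
$$\Phi_s(1-\eta_k)\le\Phi_s(1)+\frac{M\eta_k}{\tau-1}.$$
Hence $F(y_k)\le F(y^k)+M\varepsilon_k/(\tau-1)$, and the last estimate in (5.1) holds in both cases.

Let $\varphi_k(s)=a+\int_a^s\nu_k$. In both cases $\nu_k\to1$ in $L^1$, so $\varphi_k$ tends uniformly to the identity and $\varphi_k^{-1}(b)\to b$. For a.e. $s$ we have $\nu_k(s)\to1$, and $\nu_k(s)\le1$ for large $k$. Fatou's lemma and (2.1) give $\liminf F(y_k)\ge F(y)$.

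Finally, for continuous $\psi:\mathbb R\to\mathbb R^n$ with compact support,
$$\int_a^b|y_k'-\psi|\le\int_a^b|y'-\nu_k\,\psi\circ\varphi_k|\longrightarrow\int_a^b|y'-\psi|.$$
Thus $\limsup\|y_k'-y'\|_1\le2\|y'-\psi\|_1$, which can be made arbitrarily small. □

Let $\ell_y(s)=\int_a^s|y'|$. Given $a<b$, $X,Y\in\mathbb R^n$, $L\ge0$ and $\Delta\subseteq\mathbb R^{n+1}$, we consider the following problem, with constraints on the position and on the length travelled:
$$\min F(y):\qquad y(a)=X,\quad y(b)=Y,\quad\ell_y(b)=L,\quad(y(s),\ell_y(s))\in\Delta\ \text{ for all }s.\tag{5.2}$$

**Theorem 5.2.** *Assume (A), (RC), (R) and (O). The following are equivalent.*

- (a) *The upper estimate of Theorem 4.5(i)(a) holds.*
- (b) *Every arc of finite energy has, for large $k$, $k$-Lipschitz reparametrizations $y_k$ on the same interval that satisfy (5.1).*
- (c) *No problem of the form (5.2) exhibits the Lavrentiev phenomenon.*

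**Proof.** Theorem 4.5 and Proposition 5.1 show that (a) implies (b). Reparametrizations preserve the constraints in (5.2), so (b) implies (c).

Assume (c). Let $y$ be a nonconstant arc of finite energy, and write $y=\gamma\circ\ell_y$, with $\gamma:[0,L]\to\mathbb R^n$ parametrized by arc length. Apply (c) with the endpoints and length of $y$, and with $\Delta=\{(\gamma(\sigma),\sigma):0\le\sigma\le L\}$. We obtain an integer $k$ and a $k$-Lipschitz arc $z=\gamma\circ\ell_z$ of finite energy.

The monotone absolutely continuous function $\ell_y$ maps null sets, and the set $\{y'=0\}$, to null sets. Hence a.e. $\sigma$ equals $\ell_y(s)$ for exactly one $s$, and at that time $y'(s)=\gamma'(\sigma)/t_y(\sigma)$ with $0<t_y(\sigma)<+\infty$. Define $t_z$ in the same way, so that $t_z\ge1/k$.

Let $g_\sigma(t)=t\Lambda(\gamma(\sigma),\gamma'(\sigma)/t)$. Changing variables to arc length gives
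$$\int_0^Lg_\sigma(t_y)\,d\sigma\le F(y),\qquad\int_0^Lg_\sigma(t_z)\,d\sigma\le F(z),$$
$$F(y^k)\le F(y)+\int_{\{t_y<1/k\}}g_\sigma(1/k)\,d\sigma.$$
Where $t_y<1/k\le t_z$, convexity gives $g_\sigma(1/k)\le g_\sigma(t_y)+g_\sigma(t_z)$. So $F(y^k)<+\infty$, and Theorem 4.5 yields (a). □

### 5.2. A characterization by state constraints alone

For lower semicontinuous Lagrangians in dimension $n\ge2$, one further condition lets us dispense with the length constraint, the metric $d_\Lambda$ and the exceptional sets. Define the *cost per unit length*, and its version with a speed limit, by
$$m(y,u)=\inf_{r>0}\frac{N(y,ru)}r,\qquad m_k(y,u)=\inf_{0<r\le k}\frac{N(y,ru)}r,\qquad u\in S^{n-1}.$$

**Condition (M).** There is an upper semicontinuous $w:\mathbb R^n\times S^{n-1}\to[1,+\infty]$, with $w(y,-u)=w(y,u)$, such that:

- (M1) for every compact $K$ there is $\kappa\ge1$ with $w/\kappa\le m\le\kappa w$ on $K\times S^{n-1}$;
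- (M2) for every $x\in\mathbb R^n$ and $\varepsilon>0$ there is a ball about $x$ in which every segment has $w$-length at most $\varepsilon$.

Here the $w$-length of a curve $\gamma$ parametrized by arc length is $\int w(\gamma,\gamma')$. If $m$ is locally bounded, then (M) holds with $w\equiv1$. If $\Lambda$ is continuous and even in $v$, one may take $w=m$, and only (M2) has to be checked.

**Theorem 5.3** (*Necessity of the upper bound*). *Let $n\ge2$. Let $\Lambda:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ be lower semicontinuous and radially convex, and satisfy (M). The following are equivalent.*

- (a) *For every compact $K$ there are $r,C>0$ such that*
$$\overline P(y,v)\le C\,w(y,v/|v|)\quad\text{for all }(y,v)\in\operatorname{Dom}(\Lambda)\text{ with }y\in K,\ |v|\ge r.$$
- (b) *Every arc $y:[a,b]\to\mathbb R^n$ of finite energy is the uniform limit of Lipschitz arcs $y_k:[a,b]\to y([a,b])$ with $y_k(a)=y(a)$ and $\limsup F(y_k)\le F(y)$.*

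*If (O) holds, they are also equivalent to:*

- (c) *For all $a<b$, all $X,Y\in\mathbb R^n$ and all compact $\Delta\subset\mathbb R^n$, there is no Lavrentiev phenomenon under the constraints $y(a)=X$, $y(b)=Y$, $y([a,b])\subseteq\Delta$.*

For $w\equiv1$, condition (a) is the conclusion of [2, Theorem 4.3(i)] for large $r$.

**Proof.** Assume (a), with $r\ge1$ and $K=y([a,b])$. By (M1), $w(y,v/|v|)\le\kappa N/|v|\le2\kappa W_1$ for $|v|\ge r$. Lemma 3.1 gives $F(y^k)<+\infty$ for $k\ge r$. Proposition 5.1 then gives (b), and also (c) under (O).

For the converse implications, suppose that (a) fails. We construct a nonconstant arc of finite energy such that every nonconstant Lipschitz arc in its image, with the same initial point, has infinite energy. This contradicts both (b) and (c).

*Step 1: points where slow motion is expensive.* Let $K$ be a compact set for which (a) fails. We claim that each set
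$$G_j=\{(y,u):m_j(y,u)>4^jw(y,u)\}$$
meets $K\times S^{n-1}$. Suppose that $G_j$ does not. Take $(y,v)\in\operatorname{Dom}(\Lambda)$ with $y\in K$ and $|v|\ge2j$, and put $u=v/|v|$. Then $w(y,u)$ is finite by (M1), and some $r\le j$ satisfies $N(y,ru)\le2j4^jw(y,u)$. Formula (2.2) with $\tau=r/|v|\le1/2$ gives
$$\overline P(y,v)\le2\Lambda(y,ru)\le4^{j+1}j\,w(y,u).$$
This is (a) for $K$, so the claim is proved.

Each $m_j$ is lower semicontinuous. Indeed, $N$ is lower semicontinuous, and $N(y,ru)/r\ge1/r$ keeps almost minimizing speeds away from $0$ when $m_j$ stays bounded. So the $G_j$ form a decreasing sequence of open sets.

Choose $(x_j,u_j)\in G_j$ with $x_j\in K$. Since the $G_j$ decrease, the relation $(x_j,u_j)\in G_j$ survives passing to a subsequence and relabelling. We may thus assume that $x_j\to x$. Since $G_j$ is open, we may move $x_j$ slightly so that its first coordinate differs from that of $x$. By (M2) there are decreasing open balls $B_j$ about $x$, with radii tending to $0$, in which segments have $w$-length at most $2^{-j}$.

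After a further extraction, $x_j\in B_j$ and $\pi(x_j)$ decreases strictly to $\pi(x)$, where $\pi$ is plus or minus the first coordinate. Put $w_j=w(x_j,u_j)<+\infty$. On a neighbourhood of $(x_j,u_j)$,
$$m_j>4^jw_j,\qquad w<2w_j.\tag{5.3}$$

*Step 2: a zigzag near $x_j$.* Since $n\ge2$, there is a vector $p_j$, not parallel to $u_j$, with $\pi(p_j)=1$. Let $l_j=2^{-j}/w_j$. For $\eta>0$, let $\zeta\ge0$ vanish outside $[-\eta,\eta]$ and consist there of congruent triangular teeth with slopes $\pm l_j/\eta$. Take so many teeth that $\zeta<\eta$. The curve
$$Z_j(t)=x_j+tp_j+\zeta(t)u_j,\qquad|t|\le2\eta,$$
is injective. It lies in the slab $\{|\pi-\pi(x_j)|\le2\eta\}$, and only its endpoints lie on the boundary of the slab.

The rising sides of the teeth have the direction of $\eta p_j+l_ju_j$, and their total length is the norm of this vector. The same holds for the falling sides with $\eta p_j-l_ju_j$. As $\eta\to0$, the directions tend to $\pm u_j$, both total lengths tend to $l_j$, and $Z_j$ shrinks to $x_j$. By (5.3) and the symmetry of $w$, we can choose $\eta=\eta_j$ so small that:

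- $Z_j$ lies in $B_j$, and the slabs are pairwise disjoint;
- both total lengths lie in $[l_j/2,2l_j]$;
- $w<2w_j$ along all sides, and $m_j>4^jw_j$ along the rising sides, in their direction of travel.

*Step 3: the arc.* Join $Z_{j+1}(2\eta_{j+1})$ to $Z_j(-2\eta_j)$ by a segment. This segment lies in $B_j$, and its interior lies strictly between the two slabs. The zigzags, the joining segments and the point $x$ therefore form a compact simple curve $\Delta$.

The teeth of $Z_j$ have $w$-length at most $8w_jl_j=8\cdot2^{-j}$. The two straight ends of $Z_j$ and the joining segment each contribute at most $2^{-j}$. So $\Delta$ has finite $w$-length, and finite length $L$ because $w\ge1$. Let $\gamma:[0,L]\to\Delta$ be its arc length parametrization with $\gamma(0)=x$. It is a homeomorphism.

By (M1) on $\Delta$ and the selection theorem, there is a measurable $\mu>0$ with
$$\mu N(\gamma,\gamma'/\mu)\le2\kappa\,w(\gamma,\gamma')\quad\text{a.e.}$$
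Then $\mu$ is integrable, and $\gamma_\mu$ is an arc of finite energy that starts at $x$ and has image $\Delta$.

*Step 4: Lipschitz competitors.* Let $z$ be a nonconstant Lipschitz arc in $\Delta$ starting at $x$. The function $\xi=\gamma^{-1}\circ z$ is continuous and starts at $0$. For all large $j$, the zigzag $Z_j$ lies in $\gamma([0,\max\xi])$ and $z$ is $j$-Lipschitz.

Let $\gamma([\sigma_1,\sigma_2])$ be a rising side of $Z_j$, with direction $u$. Let $s_2$ be the first time at which $\xi=\sigma_2$, and let $s_1$ be the last earlier time at which $\xi=\sigma_1$. On $[s_1,s_2]$ we have $z=\gamma(\sigma_1)+(\xi-\sigma_1)u$, so $\xi$ is $j$-Lipschitz there. Where $\xi'>0$, we have $N(z,z')\ge\xi'\,m_j(z,u)$. Hence
$$\int_{s_1}^{s_2}N(z,z')\ge4^jw_j\int_{s_1}^{s_2}(\xi')^+\ge4^jw_j(\sigma_2-\sigma_1).$$
The time intervals belonging to different sides do not overlap. Summing over the rising sides gives $\mathcal A(z)\ge4^jw_jl_j/2=2^{j-1}$ for all large $j$. Thus $F(z)=+\infty$. □

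**Example 5.4.** Let $n\ge2$, $\alpha\in\mathbb R$, $\beta>0$, and
$$\Lambda(y,v)=\frac{|v|^2}{|y|^\alpha}+\frac1{|y|^\beta}\quad(y\ne0),\qquad\Lambda(0,v)=+\infty.$$
A related singular scalar example is in [16]. We claim that *the Lavrentiev phenomenon occurs, for some interval, endpoints and compact state constraint, if and only if $\alpha<\beta<2-\alpha$.*

The Lagrangian is continuous, is even in $v$, and satisfies (O). For $y\neq0$,
$$P=|y|^{-\beta}-|y|^{-\alpha}|v|^2,\qquad m=1+2\sqrt{|y|^{-\alpha}(1+|y|^{-\beta})}.$$

If $\alpha+\beta\ge2$, then $N\ge2|v|/|y|$ for $0<|y|\le1$. So every arc of finite energy stays away from the origin, and $P$ is bounded above over its image. Lemma 3.1 and Proposition 5.1 exclude the phenomenon.

If $\alpha+\beta<2$, then (M) holds with $w=m$, which is comparable to $1+|y|^{-(\alpha+\beta)/2}$ near the origin. When $\beta\le\alpha$, we have $P\le1$ for $|v|\ge1$. When $\beta>\alpha$, we have $P/m\to+\infty$ as $y\to0$ at any fixed speed. Theorem 5.3 gives the claim.

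In the range $\beta\le\alpha$, $\alpha+\beta<2$, arcs of finite energy can reach the origin. The hypothesis of [2, Theorem 4.3(i)] fails on the image of any such arc, although its conclusion holds.

**Remark 5.5.** Theorem 5.3 is false for $n=1$. Take $\alpha=0$ and $0<\beta<1$ above, so that (M) holds and (a) fails. Let $y$ have finite energy. Choose $\varepsilon>0$ smaller than $\max|y|$ and than each of $|y(a)|$, $|y(b)|$ that is nonzero. Replace $y$ by its affine interpolant on each component of $\{|y|<\varepsilon\}$. This keeps the endpoints, does not enlarge the image, and moves $y$ by at most $2\varepsilon$.

The kinetic term does not increase, and the potential term increases by at most
$$\frac1{1-\beta}\int_{\{|y|<\varepsilon\}}|y|^{-\beta}\,ds,$$
which tends to $0$ with $\varepsilon$. Only finitely many of the interpolants are nonconstant. So the new arc $z$ has large speed only where $|z|\ge\varepsilon$, and $F(z^k)<+\infty$ for large $k$. By Proposition 5.1, conditions (b) and (c) hold.
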